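# Convex Stochastic Control is PSPACE-Hard: Limits of Fluid and Diffusion Approximations, with Applications to Power Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate dynamic programming replaces a value function by a member of a small function class, often built from fluid and diffusion models. The approach is most plausible when the dynamics are linear, the noise is additive and the cost is convex. *Does a good function class always exist for such models?* We show that it does not, unless PSPACE has polynomial-size circuits.

For feed-forward networks of speed-scaled servers with linear holding cost and quadratic power, the optimal average cost is PSPACE-hard to compute to inverse-polynomial accuracy. Drift control of reflected Brownian motion with convex cost is also PSPACE-hard, although the corresponding fluid problems are small convex programs. The same method shows that multistage stochastic linear programs with independent right-hand sides are PSPACE-hard to approximate within any factor. When their distribution is given by a simulator, they require exponentially many samples.

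## 1. Introduction

The dynamic programming equations of a stochastic network can rarely be solved, because the state space grows exponentially with the number of queues. Neuro-dynamic programming looks instead for an approximate solution in a prescribed function class.

Chen et al. [1] proposed to build this class from the value functions of fluid and diffusion models. For one speed-scaled processor they proved error bounds and obtained excellent policies from two basis functions. They suggested that the approach applies widely.

Their model is *convex*: work is divisible, the dynamics are linear, the noise is additive and the cost is convex. Such a model offers no combinatorial choices, and the average of two policies costs no more than the average of their costs. It is therefore a natural setting in which to hope that the curse of dimensionality can be removed. We show that convexity is not enough.

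### 1.1 Main contributions

1. The optimal average cost of a network of speed-scaled servers is PSPACE-hard to approximate (Theorem 3.1).
2. For an explicit sequence of these networks, no policy of polynomial size is nearly optimal unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ (Theorem 3.2). The basis, the training method and the training time are unrestricted.
3. Average-cost control of a convex diffusion model is PSPACE-hard, even with independent, nondegenerate noise in every coordinate (Theorem 3.3).
4. Multistage stochastic linear programming is PSPACE-hard to approximate within any factor. With simulator access, its sample complexity is exponential in the number of stages, with no complexity assumption (Theorem 4.1).

All numerical data and tolerances are written in unary. The difficulty is thus not one of numerical precision.

### 1.2 Dynamic speed scaling

A speed-scaled server with backlog $x$ and speed $v$ incurs the cost $x+\nu v^2$, which balances delay against power. We connect such servers in a feed-forward network, allow some of them a choice of routes, and add their costs. Each arrival stream is constant or Bernoulli. No other ingredient is used in Theorems 3.1 and 3.2.

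### 1.3 Related work

Fluid and diffusion approximations of value functions are developed in [1, 2, 3]. Neural-network methods for high-dimensional Brownian control appear in [4], and a formulation with drift in a bounded polyhedron appears in [5]. Multilevel Picard methods solve certain semilinear equations in time polynomial in the dimension and the inverse accuracy, with the horizon and Lipschitz constants held fixed [6].

Hardness is classical for *discrete* stochastic control [7, 8]. Interactive proofs were used for hardness of approximation by Condon et al. [9]. The closest precedent for Theorem 3.2 is due to Allender et al. [10], who ruled out succinct solutions of factored MDPs under a similar assumption. These constructions use discrete decisions or nonlinear dynamics.

For linear stochastic programs, Dyer and Stougie [11] proved #P-hardness with two stages; see also [12]. That result concerns exponentially fine accuracy. They proved PSPACE-hardness with many stages when probabilities depend on the decisions, and left the decision-independent case open. Shapiro and Nemirovski [13] argued from sample-size estimates that multistage problems are intractable even at moderate accuracy. Theorem 4.1 settles the first question and proves a form of the second assertion for all algorithms. We know of no earlier proof of either.

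We use the sum-check protocol [14, 15] in Shen's form [16], organized as a chain of polynomials as in [17]. We also use random self-reduction [18] and the query bound for polynomial summation [19, 20]. The new observation is that the protocol remains sound when each message is replaced by a probability vector and the verifier is replaced by linear inequalities on those vectors. The remaining work embeds this convex problem in time-homogeneous queueing and diffusion models.

### 1.4 Paper organization

Section 2 introduces convex control problems and the convex form of the protocol. Section 3 treats power management and diffusion models. Section 4 treats finite horizons and simulation, and Section 5 concludes. The proofs are in the appendices.

## 2. Optimal control

### 2.1 Markov decision processes

We consider models of the form

$$X(t+1)=X(t)+BU(t)+A(t+1),\qquad X(0)=0,\tag{2.1}$$

where $A$ is i.i.d. with mean $\alpha$. The feasible pairs $(x,u)$ form a polyhedron, and the cost $c(x,u)$ is convex. Policies are non-anticipating and may be randomized. The average cost of a policy and the optimal average cost are

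$$\eta^U=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathsf E\,c(X(s),U(s)),\qquad \eta^*=\inf_U\eta^U .$$

For a function $h$, put $\mathcal D_uh(x)=\mathsf E\,h(x+Bu+A(1))-h(x)$. As in [1], its Bellman error is

$$\mathcal E_B(x)=\inf_u\{c(x,u)+\mathcal D_uh(x)\}.$$

The average cost optimality equation asks that $\mathcal E_B$ be constant. Throughout, $|\cdot|$ denotes the $\ell_1$ norm of a vector.

### 2.2 Neuro-dynamic programming

A learning algorithm ultimately delivers a rule that must be evaluated on line. We restrict only this final evaluation.

**Definition.** A policy has *size at most $s$* if the following holds for every $t$, every history before $t$ and every value of its randomization. The map from the new arrivals $A(t)$ to the action $U(t)$ is computed by a Boolean circuit with at most $s$ gates, with rational outputs written in binary.

Any feedback law implemented with polynomial time and precision has polynomial size. This includes implemented myopic policies for a polynomial number of efficiently computable basis functions, neural-network policies, and receding-horizon policies for a fluid model.

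### 2.3 A convex verification problem

Let $\mathbb F$ be the field with $q=2^k$ elements, each written as $k$ bits. Let $\mathcal C$ be the set of univariate polynomials over $\mathbb F$ of degree at most three.

A *transcript* consists of an input $\xi\in\mathbb F^d$, messages $p_1,\dots,p_m\in\mathcal C$, and challenges $\rho_1,\dots,\rho_m\in\mathbb F$. Its *entries* are the messages and the individual bits of the input and the challenges.

A *relaxed transcript* $y$ assigns to each entry $\lambda$ a probability vector $y_\lambda$ on its alphabet. We write $y_i$ for the vector of message $i$. Ordinary transcripts are identified with collections of point masses.

**Proposition 2.1.** *Fix $\mathcal L\in\mathrm{PSPACE}$. For each $n$ there are $d,m\le\mathrm{poly}(n)$ such that, for every $q=2^k$, there exist:*

- *a multilinear polynomial $f:\mathbb F^d\to\mathbb F$ with $f(z,0)=\mathbb 1\{z\in\mathcal L\}$ for $z\in\{0,1\}^n$;*
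- *a map $\Gamma:\mathcal C\times\mathbb F^d\to\mathbb F$;*
- *linear forms $g_e$, $e\in E$, with coefficients in $\{0,\pm1\}$.*

*The map and the forms are computable in time $\mathrm{poly}(n,q)$. The function $\Phi=\max(0,\max_e g_e)$ is at most one on relaxed transcripts and has the following properties.*

*(i) There are truthful messages $p_i^*=p_i^*(\xi,\rho_1,\dots,\rho_{i-1})$ such that $\Phi$ vanishes on every truthful transcript.*

*(ii) Let $y$ be a random relaxed transcript whose bit entries are point masses. Suppose that $y_i,\xi,\rho_1,\dots,\rho_{i-1}$ are measurable with respect to a $\sigma$-field $\mathcal G_i$, and that*

$$\mathsf E\max_{r\in\mathbb F}\mathsf P\{\rho_i=r\mid\mathcal G_i\}\le\gamma,\qquad 1\le i\le m .\tag{2.2}$$

*Then*

$$\mathsf E\,y_1\{p:\Gamma(p,\xi)\ne f(\xi)\}\le m\bigl(\mathsf E\,\Phi(y)+3\gamma\bigr).\tag{2.3}$$

*(iii) Fix $\xi=(z,0)$, omit its entries, and fix a claim $a\in\{0,1\}$. There is an efficiently constructible function $\Phi_{z,a}$ of the same form, again at most one on relaxed transcripts. If $a=f(\xi)$, it vanishes on truthful transcripts. If $a\neq f(\xi)$, then under the hypotheses of (ii) with $\gamma\le1/(6m)$,*

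$$\mathsf E\,\Phi_{z,a}(y)\ge\frac1{2m+2}.\tag{2.4}$$

Each of these functions is convex, positively homogeneous and 1-Lipschitz in $\ell_1$.

## 3. Power management model

### 3.1 The MDP model

There are $\ell$ servers, each with its own queue. An *activity* removes work from one queue and divides it in fixed proportions among downstream queues and the exit. A server with several activities has a routing choice. The activities determine the matrix $B$ in (2.1).

The action $u\ge0$ lists the activity levels. The speed $v_i$ of server $i$ is the sum of the levels of its activities, and feasibility means $v_i\le x_i$. We impose two assumptions.

**A1** The network is feed-forward. The arrival streams are independent, and each is constant or Bernoulli with mean $1/2$.

**A2** For constants $\nu_i\ge0$, the cost is

$$c(x,u)=\sum_{i=1}^{\ell}\bigl(x_i+\nu_i v_i^2\bigr).$$

A single server with $\nu_1=1/2$ has the dynamics and the quadratic cost studied in [1].

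**Theorem 3.1.** *Given a network satisfying A1 and A2, and rational numbers $\eta^\circ$ and $\varepsilon>0$, all written in unary, it is PSPACE-hard to distinguish*

$$\eta^*=\eta^\circ\qquad\text{from}\qquad\eta^*\ge\eta^\circ+\varepsilon .$$

This leaves open the possibility that a good function class exists but is hard to find. The next result addresses that possibility.

**Theorem 3.2.** *There are networks $\mathcal N_n$ satisfying A1 and A2, constructible in time $\mathrm{poly}(n)$, and tolerances $\varepsilon_n\ge1/\mathrm{poly}(n)$ with the following property. If each $\mathcal N_n$ has a policy of size $\mathrm{poly}(n)$ with average cost at most $\eta^*+\varepsilon_n$, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

The theorem can also be read in terms of the Bellman error. Suppose that $h$ is bounded below and that a feedback law $\phi$ satisfies

$$c(x,\phi(x))+\mathcal D_{\phi(x)}h(x)\le\inf\mathcal E_B+\varepsilon_n\qquad\text{for all }x .$$

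Summing along a trajectory gives $\eta^\phi\le\inf\mathcal E_B+\varepsilon_n$. The optimal policy constructed in Appendix B visits finitely many states, so summing along its trajectory gives $\inf\mathcal E_B\le\eta^*$. Hence, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no such $h$ has both a nearly constant Bellman error and a nearly myopic policy of polynomial size.

### 3.2 Fluid and diffusion approximations

**The fluid model.** Replace $A(t)$ by $\alpha$ in (2.1). The resulting problem over $H$ steps is a convex quadratic program of size polynomial in $H$ and the size of the network. It can be solved in polynomial time.

**The diffusion model.** Consider the reflected diffusion on $\mathbb R_+^\ell$,

$$dX=(\alpha+BU)\,dt+\operatorname{diag}(\sigma_1,\dots,\sigma_\ell)\,dN+dI,\qquad X(0)=0 .\tag{3.1}$$

Here $N$ is a standard Brownian motion, and $I_i$ is the minimal nondecreasing process that keeps $X_i\ge0$. The average cost is defined by a time integral.

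**A3** The control takes values in a polytope given by linear inequalities. The cost is $\sum_i h_ix_i+\mathcal P(u)$, where $h_i>0$ and the power function $\mathcal P$ is a nondecreasing maximum of linear functions.

When $\sigma=0$, the optimal average cost is the minimum of $\mathcal P(u)$ over feasible $u$ with $\alpha+Bu\le0$. This is a linear program. With noise, the problem becomes intractable.

**Theorem 3.3.** *Given a model (3.1) satisfying A3 with every $\sigma_i>0$, and a tolerance $\varepsilon>0$, it is PSPACE-hard to compute $\eta^*$ to within $\varepsilon$. The variances, the tolerance and all other data are rational and written in unary. The reduction compares the optimal costs of two models.*

The embedding used for Theorem 3.1 relies on time slots, which a diffusion does not have. In the proof, the threshold policies of auxiliary speed-scaled queues supply both a random clock and the random challenges.

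## 4. Finite horizons and simulation

In a *multistage stochastic linear program*, the decision $u_i$ is chosen after observing $\omega_1,\dots,\omega_{i-1}$. It must satisfy constraints

$$C_iu_i+D_iu_{i-1}\ge b_i(\omega_{i-1}),$$

and the objective is an expected linear cost. Only the right-hand sides are random, and their law does not depend on the decisions.

A *simulator* accepts any history of positive probability and returns a sample of its continuation. A first decision is *$\varepsilon$-optimal* if it extends to a policy whose cost is within $\varepsilon$ of the optimum.

**Theorem 4.1.** *The following hold for programs in which every feasible partial sequence of decisions can be continued.*

*(i) With independent $\omega_i$ and unary data, it is PSPACE-hard to distinguish optimal value $0$ from optimal value at least $1$.*

*(ii) For each $m$ there is a program with $m+1$ stages and unary size $\mathrm{poly}(m)$, together with a family of laws for $\omega$, with the following property. For every algorithm that makes fewer than $2^m$ simulator calls, there is a law in the family for which it finds a $1/(4m)$-optimal first decision with probability at most $1/(24m)$.*

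## 5. Concluding remarks

For one speed-scaled server, fluid and diffusion models give an excellent basis. For networks of the same servers, no efficiently implemented architecture has a comparable general guarantee, unless PSPACE has small circuits. Diffusion control problems are themselves intractable. Positive results must therefore use structure beyond convexity, such as a small workload dimension.

Theorems 3.1–3.3 concern inverse-polynomial accuracy and do not exclude constant-factor approximations. Theorem 3.3 also uses constraints that couple different speeds. It does not cover diffusions with uncoupled speeds and separable quadratic power.

## List of symbols

| Symbol | Meaning |
|---|---|
| $X,\ U,\ V$ | Backlogs, activity levels, server speeds |
| $\eta^U,\ \eta^*$ | Average cost, optimal average cost |
| $\xi,\ p_i,\ \rho_i$ | Input, messages, challenges |
| $y,\ \Phi$ | Relaxed transcript and its penalty |
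| $b,\ b^*$ | Actual and ideal signals in the diffusion model |
| $S_{\lambda,j},\ \bar S_j$ | Actual and minimal work upstream of stage $j$ |

## Appendix A. The verification problem

### Proof of Proposition 2.1

**A chain of polynomials.** The proof that quantified Boolean formulas are PSPACE-complete [21] gives, in polynomial time, a prenex formula with free variables $z\in\{0,1\}^n$ that is true exactly when $z\in\mathcal L$.

By adding innermost existential variables, we may assume that its matrix is a conjunction of clauses with at most three literals. We may also assume that each variable occurs at most three times. For this, give each occurrence its own copy, and join the variable and its copies in a cycle of implications. Let $d$ be the total number of variables.

For a polynomial $F$ and a chosen variable $\xi_v$, write $F_0,F_1$ for its restrictions to $\xi_v=0,1$. We use four operations:

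- multiplication by the polynomial $1-\prod(1-\text{literal})$ of a clause;
- linearization, $F\mapsto(1-\xi_v)F_0+\xi_vF_1$;
- universal quantification, $F\mapsto F_0F_1$;
- existential quantification, $F\mapsto1-(1-F_0)(1-F_1)$.

Start from the constant $1$, multiply by all the clauses, and linearize every variable. Then apply the quantifiers from the inside out, linearizing every variable after each one. The degree in each variable never exceeds three.

Number the resulting polynomials backwards as $f_m=1,f_{m-1},\dots,f_0$. Then $f=f_0$ is multilinear and $f(z,0)=\mathbb 1\{z\in\mathcal L\}$.

For each $i$ there is a variable $v(i)$ such that

$$f_{i-1}(\xi)=\Gamma_i(p,\xi),\tag{A.1}$$

where $p\in\mathcal C$ is $f_i$ regarded as a function of coordinate $v(i)$, with the other coordinates fixed at those of $\xi$. The map $\Gamma_i$ is explicit and uses at most three coordinates of $\xi$. For a clause operation, take $v(i)$ to be a variable of that clause. Put $\Gamma=\Gamma_1$.

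Set $\xi^0=\xi$, and obtain $\xi^i$ from $\xi^{i-1}$ by replacing coordinate $v(i)$ with $\rho_i$. The truthful message $p_i^*$ is the polynomial $p$ in (A.1) at the point $\xi^{i-1}$. Thus

$$\Gamma_i(p_i^*,\xi^{i-1})=f_{i-1}(\xi^{i-1}),\qquad p_i^*(\rho_i)=f_i(\xi^i).$$

**The linear forms.** For $i<m$, the maps $p\mapsto p(\rho_i)$ and $p\mapsto\Gamma_{i+1}(p,\xi^i)$ together use at most four of the field elements $\xi_1,\dots,\xi_d,\rho_1,\dots,\rho_i$. Which elements they use depends only on $i$.

For an assignment $\omega$ of values to these elements, put

$$\Delta_\omega(y)=\sum_\lambda y_\lambda(1-\omega_\lambda),$$

where the sum runs over their bits. For each such $\omega$ and each $r\in\mathbb F$, include the form

$$y_{i+1}\{p:\Gamma_{i+1}(p,\xi^i)=r\}-y_i\{p:p(\rho_i)=r\}-\Delta_\omega(y),\tag{A.2}$$

in which $\xi^i$ and $\rho_i$ are evaluated according to $\omega$. For each assignment $\omega$ to $\rho_m$, also include

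$$y_m\{p:p(\rho_m)\neq1\}-\Delta_\omega(y).\tag{A.3}$$

There are at most $mq^5$ forms. Each is at most one on relaxed transcripts.

**Part (i).** Consider a truthful transcript. If $\omega$ is the actual assignment, the form vanishes. Otherwise $\Delta_\omega\ge1$, and the form is nonpositive.

**Part (ii).** Define

$$\mu_i=y_i\{p:\Gamma_i(p,\xi^{i-1})=f_{i-1}(\xi^{i-1})\},\qquad \mu_i'=y_i\{p:p(\rho_i)=f_i(\xi^i)\},$$

and put $\mu_{m+1}=1$. Use (A.2) and (A.3) with the actual assignment and $r=f_i(\xi^i)$. This gives

$$\mu_{i+1}\le\mu_i'+\Phi(y).$$

A polynomial $p\ne p_i^*$ agrees with $p_i^*$ at no more than three points. Both $y_i$ and $p_i^*$ are $\mathcal G_i$-measurable, so (2.2) gives

$$\mathsf E\mu_i'\le\mathsf E\,y_i(p_i^*)+3\gamma\le\mathsf E\mu_i+3\gamma .$$

Summing over $i$ yields $1-\mathsf E\mu_1\le m(\mathsf E\Phi+3\gamma)$, which is (2.3).

**Part (iii).** Substitute the fixed input in the maps $\Gamma_i$, let the assignments range over challenges only, and add the form $y_1\{p:\Gamma(p,\xi)\ne a\}$. For a true claim, this form vanishes on truthful transcripts. For a false claim, it is at least $\mu_1$. The preceding argument then gives

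$$1\le(m+1)\,\mathsf E\Phi_{z,a}+3m\gamma ,$$

and (2.4) follows. ∎

### Proof of Theorem 4.1

**(i)** Take $6m\le q<12m$ and independent uniform challenges. Stage $i\le m$ chooses the probability vector $y_i$, after which $\rho_i$ is revealed. Equality constraints copy the earlier vectors and the observed bits forward.

The last stage minimizes $(2m+2)s$, subject to $s\ge0$ and $s\ge g_e(y)$ for all the forms of $\Phi_{z,1}$. By Proposition 2.1(iii), the value is zero if $z\in\mathcal L$ and at least one otherwise.

**(ii)** Take $24m\le q<48m$. Let $F$ be an unknown polynomial in $m$ variables, of degree at most two in each. Use the chain

$$f_i(\xi)=\sum_{w\in\{0,1\}^{m-i}}F(\xi_1,\dots,\xi_i,w),\qquad v(i)=i,\qquad\Gamma_i(p)=p(0)+p(1).$$

The challenges are independent and uniform. The last observation contains $F(\rho_1,\dots,\rho_m)$ as well as $\rho_m$. Treat its bits as further entries, and use its value in place of the constant $1$ in (A.3). With objective $\mathsf E\Phi$, the program does not depend on $F$, and its optimal value is zero.

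The proof of (2.3) is unchanged. A $1/(4m)$-optimal first decision therefore puts mass at least $5/8$ on $\{p:p(0)+p(1)=f_0\}$. Hence it determines $f_0=\sum_wF(w)$.

Choose $F$ uniformly at random. Each simulator call reveals one value of $F$. We now use the argument of [19, 20].

Given fewer than $2^m$ points, some nonzero multilinear polynomial $G$ vanishes on all of them. Choose $w\in\{0,1\}^m$ with $G(w)\ne0$, and multiply $G$ by the multilinear indicator of $w$. The product has degree at most two in each variable, vanishes at the given points, and has nonzero sum over $\{0,1\}^m$.

Adding a multiple of this product to $F$ preserves all the answers. Conditional on the algorithm's entire view, $f_0$ is consequently uniform on $\mathbb F$. Its success probability, averaged over $F$, is at most $1/q$. ∎

## Appendix B. The MDP model

Let $\Phi=\max(0,\max_{e\in E}g_e)$ be either function in Proposition 2.1. Let $\Lambda$ be the number of entries, and put $L_i=m+1-i$.

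### B.1 Construction

**Messages.** Message $i$ has a source server with constant arrivals $1$ and one activity for each $p\in\mathcal C$. That activity feeds its own tandem of $L_i$ servers.

**Bits.** Each bit of $\rho_i$ has a tandem of $L_i$ servers, fed by a Bernoulli stream. The bits of $\xi$, when present, have tandems of length $L_0$.

Call the last server of each tandem an *output server*. Identify $y_i(p)$ with the speed of its output server. Identify a bit entry with $(1-v,v)$, where $v$ is the speed of its output server. By the explicit forms in Appendix A,

$$g_e=c_e+\sum_o\beta_{e,o}v_o,\qquad |\beta_{e,o}|\le1,\quad |c_e|\le\Lambda ,$$

where the sum runs over output servers.

**Tests.** For each $e$ there are two test servers $e^+,e^-$, whose work leaves the network. Sending work to this pair *with bias $\beta$* means sending the fractions $(1\pm\beta)/2$ to $e^\pm$. Output server $o$ sends a fraction $1/|E|$ of its work to pair $e$, with bias $\beta_{e,o}$.

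Each pair also has a slack server with constant arrivals $2\Lambda/|E|$. Its two activities feed the pair with biases $c_e/(2\Lambda)$ and $(c_e+\Lambda)/(2\Lambda)$.

Test servers have power coefficient $\nu=1/(12\Lambda(m+2))$. All other power coefficients are zero.

### B.2 The cost of a policy

Fix a policy. For $t>m$, define a relaxed transcript $y(t)$ as follows.

- The vector $y_i(t)$ consists of the routing proportions at source $i$ at time $t-L_i$. Use a fixed default if its speed is zero, and do the same for slack servers.
- The challenge $\rho_i$ consists of the arrivals to its tandems at time $t-L_i+1$.
- The input $\xi$, when present, consists of the arrivals to its tandems at time $t-m$.

Let $\mathcal G_i$ be the information available at time $t-L_i$. The hypotheses of Proposition 2.1(ii) hold with $\gamma=1/q$.

**Lemma B.1.** *There is an explicit rational $\eta^\circ$ of polynomial unary size such that, with $\kappa=\nu/(2|E|^2)$, every policy satisfies*

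$$\eta^U\ge\eta^\circ+\kappa\limsup_{t\to\infty}\frac1t\sum_{m<s<t}\mathsf E\,\Phi(y(s))^2 .\tag{B.1}$$

*If $\Phi$ vanishes on truthful transcripts, then $\eta^*=\eta^\circ$.*

*Proof.* We may assume $\eta^U<\infty$. The total backlog increases by at most a constant in each step. Since $\sum_{s\le t}\mathsf E|X(s)|=O(t)$, it follows that $\mathsf E|X(t)|=O(\sqrt t)$.

Let $w(t)=X(t)-V(t)\ge0$ be the work that waits. All routes from a given source have the same length. Let $\eta_1$ be the sum over sources of the arrival rate times the number of servers on a route. Counting services gives

$$\sum_{s<t}\mathsf E|X(s)|=\eta_1t+\sum_{s<t}\mathsf E|w(s)|-o(t).\tag{B.2}$$

Let $P(t)$ be the column-substochastic routing matrix determined by the proportions chosen at time $t$. Then

$$V(t)=A(t)+P(t-1)V(t-1)+w(t-1)-w(t).$$

Define $\widehat V$ by the same recursion with $w=0$. Every route has at most $m+2$ servers, so

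$$\sum_{s<t}|V(s)-\widehat V(s)|\le2(m+2)\sum_{s<t}|w(s)|.\tag{B.3}$$

For $t>m$, the construction gives

$$\widehat V_{e^+}(t+1)+\widehat V_{e^-}(t+1)=\frac{Y(t)}{|E|},\qquad
\widehat V_{e^+}(t+1)-\widehat V_{e^-}(t+1)=\frac{g_e(y(t))+s_e(t)}{|E|}.$$

Here $s_e(t)\in[0,\Lambda]$ is determined by the routing at the slack server. The variable $Y(t)\le3\Lambda$ is $m+2\Lambda$ plus the number of bit entries equal to one. Its law does not depend on the policy. The power consumed at the speeds $\widehat V(t+1)$ is therefore

$$\kappa|E|\,Y(t)^2+\kappa\sum_e\bigl(g_e(y(t))+s_e(t)\bigr)^2\ \ge\ \kappa|E|\,Y(t)^2+\kappa\,\Phi(y(t))^2.$$

At a test server, $V_i^2\ge\widehat V_i^2-6\Lambda|V_i-\widehat V_i|$. By (B.3) and the choice of $\nu$, any saving in power is at most the waiting term in (B.2). This proves (B.1) with

$$\eta^\circ=\eta_1+\kappa|E|\,\mathsf EY^2 .$$

For the last assertion, let no work wait, route according to the truthful messages, and choose $s_e=-g_e(y)\in[0,\Lambda]$. This policy has average cost $\eta^\circ$ and visits finitely many states. ∎

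### Proof of Theorem 3.1

Take a PSPACE-complete $\mathcal L$, choose $6m\le q<12m$, and build the network for $\Phi_{z,1}$. If $z\in\mathcal L$, then $\eta^*=\eta^\circ$. Otherwise (2.4), Jensen's inequality and (B.1) give

$$\eta^*\ge\eta^\circ+\frac{\kappa}{(2m+2)^2}.\qquad∎$$

### Proof of Theorem 3.2

Take a PSPACE-complete $\mathcal L$ and $600md\le q<1200md$. Let $\mathcal N_n$ be the network for $\Phi$, with random input $\xi$. Its optimal cost is $\eta^\circ$. Put $\varepsilon_n=\kappa/(200md)^2$.

For an $\varepsilon_n$-optimal policy, (B.1) shows that the limiting upper time average of $\mathsf E\Phi(y(t))$ is at most $1/(200md)$. By (2.3), there is a time $t$ at which

$$\mathsf E\,y_1(t)\{p:\Gamma(p,\xi)\neq f(\xi)\}\le\frac1{50d}.$$

The vector $y_1(t)$ is chosen at time $t-m$, when $\xi$ arrives. The input $\xi$ is uniform and independent of the earlier history, the other current arrivals and the randomization. Fix all of the latter so that the inequality still holds.

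If the policy has polynomial size, we obtain a polynomial-size circuit for $\xi\mapsto y_1(t)$. Output the value of $\Gamma(p,\xi)$ that has the largest mass under $y_1(t)$. By Markov's inequality, this equals $f(\xi)$ for all but a fraction $1/(25d)$ of inputs.

To compute $f$ at an arbitrary point $\xi$, choose a uniform direction $\xi'$. Run the circuit at $\xi+r\xi'$ for $d+1$ distinct nonzero values of $r$. Each point is uniform, so all the answers are correct with probability at least $23/25$. Since $f$ has total degree at most $d$, interpolation then gives $f(\xi)$.

Taking the majority of $O(n)$ repetitions makes the error probability smaller than $2^{-n}$. Some choice of the random directions therefore works for every $(z,0)$. Thus $\mathcal L\in\mathrm{P/poly}$. ∎

## Appendix C. The diffusion model

We first allow some variances to be zero, and remove this degeneracy at the end. The letters $c_0,C$ denote absolute positive constants, and $C$ may change between occurrences.

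We will use the following consequence of finite average cost. The drift is bounded and $I$ is nondecreasing, so $\mathsf EX_i(t)$ decreases at a bounded rate. Hence $\mathsf EX_i(t)=O(\sqrt t)$. Since $X_i(t)/t$ is bounded in $L^4$ for $t\ge1$,

$$\mathsf EX_i(t)^2=o(t^2).\tag{C.1}$$

### C.1 Signal queues

A *signal queue* has control $b\in[0,1]$, cost $Z+2b$, and dynamics

$$dZ=(1-2b)\,dt+dN+dI .$$

Let $\theta>0$ solve $e^{2\theta}=2+\theta$. Let $Z^*$ be the stationary solution driven by the same Brownian motion under the feedback

$$b^*=\mathbb 1\{Z^*>\theta\}.$$

The drift is bounded and nonincreasing, so there is a unique strong solution. Its stationary density is proportional to $e^{-2|z-\theta|}$ on $z\ge0$ and is at most $2$. We include the independent variable $Z^*(0)$ in the initial information. Call $b^*$ the *ideal signal*, and put $\eta_0=\mathsf E(Z^*+2b^*)$.

**Lemma C.1.** *The control $b=b^*$ has average cost at most $\eta_0$. Every control with finite average cost satisfies*

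$$\mathsf E\int_0^t(Z+2b)\,ds\ge\eta_0t+2\,\mathsf E\int_0^t|Z^*-\theta|\,|b-b^*|\,ds-o(t).$$

*Proof.* If $b=b^*$, then $Z\le Z^*$. For the second assertion, define

$$\varphi(z)=\begin{cases}e^{2\theta}(1-e^{-2z})-z,&z\le\theta,\\ 1+z-\theta,&z>\theta.\end{cases}$$

This function is $C^1$ and piecewise $C^2$. It satisfies $\varphi(0)=0$, $\varphi(\theta)=1$ and $1\le\varphi'\le C$. Itô's formula gives

$$d\varphi(Z^*)=-dt+\varphi'(Z^*)\,dN+\varphi'(0)\,dI^*.$$

The difference $Z-Z^*$ has finite variation. In the product rule for $\varphi(Z^*)(Z-Z^*)$, all reflection terms are nonnegative. Up to a martingale, therefore,

$$d\bigl[\varphi(Z^*)(Z-Z^*)\bigr]\ge-(Z-Z^*)\,dt-2\varphi(Z^*)(b-b^*)\,dt .$$

Integrate and take expectations. The boundary terms are $o(t)$ by (C.1). The result follows from

$$(1-\varphi(Z^*))(b-b^*)\ge|Z^*-\theta|\,|b-b^*|.\qquad∎$$

**Lemma C.2.** *Let $\tau=\inf\{t\ge0:Z^*(t)\ge\theta\}$ and $0<\delta<1/2$.*

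*(i) $\mathsf E\tau\le C$ and $\mathsf P\{2<\tau\le3\}\ge c_0$.*

*(ii) The probability that $Z^*$ visits $\theta$ during $[0,\delta]$ is at most $C\sqrt\delta$.*

*(iii) For $0<r\le1$, $\ \mathsf P\{\int_\tau^{\tau+r}b^*\,ds<2\delta r\}\le C\delta^{1/4}$.*

*(iv) For $t\ge1$, $\ \mathsf E\max_{a\in\{0,1\}}\mathsf P\{b^*(t)=a\mid Z^*(0)\}\le1-c_0$.*

*(v) There is a process $\psi\ge0$ such that $\int_s^t(2-8b^*)\,dr\le\psi(t)$ for all $s\le t$. Its maximum over any unit interval has third moment at most $C$.*

*Proof.* Part (i) holds because the diffusion is nondegenerate and has drift $+1$ below $\theta$. Part (ii) follows from the bounded stationary density and the $O(\sqrt\delta)$ mean oscillation of the driving Brownian motion.

For (iii), note that $Z^*(\tau+s)\ge\theta-s+N(\tau+s)-N(\tau)$. Without the drift, the arcsine law bounds the probability by $C\sqrt\delta$. Girsanov's theorem and Cauchy–Schwarz give the stated bound.

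At $t=1$, both values in (iv) have positive probability from every initial state. The bound extends to $t\ge1$ by conditioning also on $Z^*(t-1)$.

For (v), the state equation allows us to take

$$\psi(t)=4Z^*(t)+4\sup_{0\le s\le t}\bigl\{N(s)-N(t)-(t-s)/2\bigr\}.$$

The maxima of both terms over unit intervals have uniformly exponential tails. ∎

### C.2 The network

Choose $k=O(\log m)$ so that $2(1-c_0)^k\le1/(6m)$. Then $q=2^k$ is polynomial in $m$. Put $J=mk+1$. The parameters $T\ge1$, $R\ge8$ and $L$ will be chosen later.

For each entry $\lambda$ of Proposition 2.1(iii), there is a *line* with stages $0,\dots,J$. Work arrives to each line at rate one. Position $j$ holds the work awaiting stage $j$, and stage $J$ sends work out of the network. These queues have no noise.

Line $\lambda$ has a *labelling stage* $j(\lambda)$. This is stage $(i-1)k$ for message $i$, and stage $ik$ for a bit of $\rho_i$. Each position up to $j(\lambda)$ is a single queue. Each later position has one queue for every symbol of the entry's alphabet. The labelling stage chooses among these queues, and work keeps its label afterwards.

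Each stage $j$ has a signal queue, shared by all lines, whose control $b_j$ is called its *gate*. Each bit entry $\lambda$ has a further signal queue with control $b_\lambda$. The signal queues have independent noises. The queue for gate $0$ is slowed by the factor $T$, meaning that its drift and variance are divided by $T$.

The controls satisfy the following linear constraints.

- The total flow through stage $j$ of each line is at most $Rb_j$.
- At the labelling stage of a bit line, the flows with labels $1$ and $0$ are at most $Rb_\lambda$ and $R(1-b_\lambda)$, respectively.

Let $S_{\lambda,j}$ be the total work in positions $0,\dots,j$ of line $\lambda$. Let $v$ be the vector of exit flows, indexed by lines and labels. For a claim $a$, the cost is

$$L\sum_{\text{signals}}(Z+2b)+\sum_{\lambda,j}S_{\lambda,j}+|v|+\Phi_{z,a}(v).\tag{C.2}$$

This satisfies A3. Of the two models with $a=0,1$, one has a true claim and the other a false claim. We show that the former has the smaller optimal cost.

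Given the gate processes, define $\bar S_{-1}=0$ and

$$\bar S_j(t)=\max_{0\le s\le t}\Bigl\{\bar S_{j-1}(s)+\int_s^t(1-Rb_j)\,dr\Bigr\}.\tag{C.3}$$

These are the contents obtained when every stage passes work as early as possible.

**Lemma C.3.**

*(i) Every policy satisfies $S_{\lambda,j}\ge\bar S_j$.*

*(ii) For any signal controls, there is a reference policy with those controls, with $S_{\lambda,j}=\bar S_j$, and with no reflection in the lines. If the claim is true, it has $\Phi_{z,a}(v)=0$.*

*(iii) With ideal signals, $\mathsf E\bar S_J(t)\le CJ^2T$ for all $t$.*

*Proof.* We have $dS_{\lambda,j}\ge(1-Rb_j)\,dt$ and $S_{\lambda,j}\ge S_{\lambda,j-1}$. Induction gives (i).

For (ii), give every line the cumulative flows $t-\bar S_j(t)$ and serve work in order of arrival. Index work by its arrival time $r$. When work $r$ passes the labelling stage of bit line $\lambda$, give label $1$ to the fraction $\beta_\lambda(r)$ equal to the current value of $b_\lambda$. This respects the constraints.

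In message line $i$, label work $r$ according to the law of $p_i^*$ when the earlier challenge bits are independent with means $\beta_\lambda(r)$. These means are known by that time. The exit vector is then a nonnegative multiple of a mixture of truthful transcripts. Convexity and homogeneity prove (ii).

For (iii), expand (C.3):

$$\bar S_J(t)=\max_{0\le s_0\le\dots\le s_{J+1}=t}\ \sum_{j=0}^J\int_{s_j}^{s_{j+1}}(1-Rb_j^*)\,dr
\le\sum_{j=0}^J\ \sup_{s\le t}\Bigl\{\psi_j(s)-\frac{t-s}{J+1}\Bigr\}.$$

Here $\psi_j$ comes from Lemma C.2(v), with $\psi_0(s)=T\psi(s/T)$ for the slow gate. Divide time into unit intervals and use the third-moment bound. For $j\ge1$, the expected supremum is at most

$$C+C\sum_{r\ge1}\min\{1,(J/r)^2\}\le CJ .$$

For $j=0$, rescaling time multiplies this bound by $T$. ∎

Consequently, in either model,

$$\eta^*\le L\eta_0\cdot\#\{\text{signals}\}+K-1,\qquad K=\lceil CJ^4T\rceil .\tag{C.4}$$

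The constant $K$ does not depend on $R$ or $L$.

### C.3 Estimates on one time window

Define the nonnegative *defect measure* of a policy by

$$dD=\Bigl[\sum_{\lambda,j}(S_{\lambda,j}-\bar S_j)+\Phi_{z,a}(v)\Bigr]dt+\sum_{i\text{ in a line}}dI_i .$$

Put

$$D_t=D[t,t+4T],\qquad e_t=\int_t^{t+4T}\sum_{\text{signals}}|b-b^*|\,ds .$$

For a sufficiently small absolute rational $c_1$ and a sufficiently large absolute integer $C_1$, set

$$\zeta=\frac{c_1}{m^2k},\qquad T=\lceil C_1J/\zeta^2\rceil,\qquad\delta=\Bigl(\frac{\zeta}{C_1J}\Bigr)^4,\qquad W=K/\zeta .$$

Choose an integer $R$ of polynomial size with $R\delta^2\ge W+4T$ and $R\ge4(\ell+1)$.

**Lemma C.4.** *If the claim is false, then for every policy and every $t$,*

$$\mathsf P\{\bar S_J(t)>W\}+\mathsf P\{D_t+Re_t>\delta\}\ge3\zeta .\tag{C.5}$$

*Proof.* Shift time so that the window is $[0,4T]$.

**Step 1: the ideal signals.** Let $\tau_0$ be the first time in which $Z_0^*\ge\theta$. For $j\ge1$, let $\tau_j$ be the first time at or after $\tau_{j-1}$ at which $Z_j^*\ge\theta$. By independence and stationarity, the increments $\tau_j-\tau_{j-1}$ are independent copies of $\tau$, independent of the ideal gate $0$. The event

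$$\Omega_0=\{2T<\tau_0\le3T\}$$

has probability at least $c_0$.

A second sequence will be used to empty the lines. Put $\tau_0'=0$. For $j\ge1$, let $\tau_j'$ be the first time at or after $\tau_{j-1}'+\delta$ at which $Z_j^*\ge\theta$.

Let $\Omega_1$ be the event that all of the following hold:

- $\tau_J'+\delta\le T$ and $\tau_J-\tau_0\le\zeta T$;
- $\int_s^{s+\delta/2}b_j^*\,dr\ge\delta^2$ for $s=\tau_j$, $j\ge0$, and for $s=\tau_j'$, $j\ge1$;
- $Z_j^*$ avoids $\theta$ on $[\tau_{j-1},\tau_{j-1}+\delta]$ for each $j\ge1$;
- $Z_\lambda^*$ avoids $\theta$ on $[\tau_{j(\lambda)},\tau_{j(\lambda)}+\delta]$ for each bit entry $\lambda$.

By Lemma C.2 and Markov's inequality,

$$\mathsf P(\Omega_1^c)\le\frac{CJ}{\zeta T}+CJ\delta^{1/4}\le\zeta .$$

For the slow gate, part (iii) of that lemma is used with $r=\delta/(2T)$.

**Step 2: a relaxed transcript.** Let $Y_\lambda^{\rm in}$ be the vector of amounts labelled in line $\lambda$ during $[\tau_{j(\lambda)},\tau_{j(\lambda)}+\delta]$. For a message, let $y_\lambda$ be its normalization, with a fixed default if it is zero. For a bit, let $y_\lambda$ be the point mass at $b_\lambda^*(\tau_{j(\lambda)})$.

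Let $\mathcal G_i$ contain the entire paths of all ideal gate queues, together with all information up to time $\tau_{(i-1)k}+\delta$. It determines $y_i$ and the earlier challenges.

Conditional on $\Omega_0$, the inequality $\tau_{ik}-\tau_{(i-1)k}>2$ fails with probability at most $(1-c_0)^k$. For gate paths on which it holds, apply Lemma C.2(iv) to the $k$ independent signals of $\rho_i$. The expected probability of guessing $\rho_i$ from $\mathcal G_i$ is then at most $(1-c_0)^k$.

Thus (2.2) holds under $\mathsf P(\,\cdot\mid\Omega_0)$ with $\gamma\le1/(6m)$, and

$$\mathsf E[\Phi_{z,a}(y)\mid\Omega_0]\ge\frac1{2m+2}.\tag{C.6}$$

**Step 3: the ideal flow.** In this step and the next, assume

$$\Omega_0\cap\Omega_1,\qquad\bar S_J(0)\le W,\qquad D_0+Re_0\le\delta .\tag{C.7}$$

Let $\tilde S_j$ start from $\bar S_j(0)$ and evolve by passing work as early as possible under the ideal gates. Formula (C.3), restarted at time zero, gives $|\tilde S_j-\bar S_j|\le Re_0\le1$ throughout the window.

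In this ideal flow, gate $0$ is closed until $\tau_0$. All work initially beyond that gate has passed stage $j$ by time $\tau_j'+\delta$, because $R\delta^2\ge W$. Positions $1,\dots,J$ are therefore empty at time $T$.

At time $\tau_0$, position $0$ holds a batch of mass

$$M=\bar S_0(0)+\tau_0,\qquad 2T\le M\le R\delta^2 .$$

No work passes stage $j$ during $[T,\tau_j]$. We claim that the batch has passed it by time $\tau_j+\delta/2$. For $j=0$, this follows from the available capacity $R\delta^2$.

For $j\ge1$, gate $j$ is constant on $[\tau_{j-1},\tau_{j-1}+\delta]$. If it is open, then $\tau_j=\tau_{j-1}$ and work passes without waiting. If it is closed, the whole batch is waiting by time $\tau_j$, and the same capacity suffices. The claim follows by induction. Hence

$$\tilde S_j(s)=\bar S_0(0)+s\quad(T\le s\le\tau_j),\qquad \tilde S_j(s)\le s-\tau_0\quad(s\ge\tau_j+\delta/2).\tag{C.8}$$

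**Step 4: the actual flow.** The implied constants in this step are absolute. Since $D_0\le\delta$, the sum $\sum_{\lambda,j}(S_{\lambda,j}-\bar S_j)$ is at most $2$ at some time $s_*\in[T,2T]$. The same is true at some time in each interval $[\tau_j+\delta/2,\tau_j+\delta]$.

The total reflection in the lines is at most one. The flow through stage $j$ of line $\lambda$ during $[s,s']$ therefore equals

$$S_{\lambda,j}(s)-S_{\lambda,j}(s')+s'-s+O(1).$$

Combine this with (C.8) and $S_{\lambda,j}\ge\bar S_j$. The flow through stage $j$ is

- $O(1)$ during $[s_*,\tau_j]$;
- at least $M-O(1)$ during $[s_*,\tau_j+\delta]$;
- at most $M+\zeta T+O(1)$ during $[s_*,\tau_J+\delta]$.

Also, positions $1,\dots,J$ of each line together hold $O(1)$ work at time $s_*$.

Let $Y_\lambda^{\rm out}$ be the vector of amounts leaving line $\lambda$ during $[s_*,\tau_J+\delta]$. Both $Y_\lambda^{\rm in}$ and $Y_\lambda^{\rm out}$ have total mass $M+O(\zeta T)$. Work keeps its label, so $Y_\lambda^{\rm out}$ is bounded coordinatewise by $Y_\lambda^{\rm in}$ plus a nonnegative vector of mass $O(\zeta T)$. It follows that

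$$|Y_\lambda^{\rm out}-Y_\lambda^{\rm in}|=O(\zeta T).$$

In a bit line, the part of $Y_\lambda^{\rm in}$ with the wrong label has mass at most $Re_0\le1$. Thus $|Y_\lambda^{\rm out}/M-y_\lambda|=O(\zeta)$ for every entry.

By convexity and homogeneity, $\Phi_{z,a}(Y^{\rm out})\le D_0\le1$. There are $m(k+1)$ entries, so the Lipschitz bound gives

$$\Phi_{z,a}(y)\le Cmk\zeta\qquad\text{under (C.7)}.$$

**Step 5: conclusion.** Suppose that (C.5) fails. Since $\Phi_{z,a}(y)\le1$, we obtain

$$\mathsf E[\Phi_{z,a}(y)\mid\Omega_0]\le Cmk\zeta+4\zeta/c_0 .$$

For sufficiently small $c_1$, this contradicts (C.6). ∎

### C.4 Proof of Theorem 3.3

Write $\langle F\rangle=\limsup_{t\to\infty}t^{-1}\int_0^t\mathsf EF(s)\,ds$. Take a policy for the false model whose cost is within one of optimal. By (C.4) and Lemmas C.1 and C.3(i),

$$\Bigl\langle\bar S_J+2L\sum_{\text{signals}}|Z^*-\theta|\,|b-b^*|\Bigr\rangle\le K .$$

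Lemma C.1 applies to the slow signal after rescaling time.

The stationary density is at most $2$. For any $r>0$, separating the event $\{|Z^*-\theta|<r\}$ therefore gives

$$\langle e\rangle\le4T\Bigl(4r\cdot\#\{\text{signals}\}+\frac{K}{2Lr}\Bigr).$$

Choose $1/r$, and then $L$, polynomially large so that $R\langle e\rangle\le\zeta\delta$.

Markov's inequality and Lemma C.4 give, for every $t$,

$$\frac{\mathsf E\bar S_J(t)}W+\frac{\mathsf ED_t+R\,\mathsf Ee_t}\delta\ge3\zeta .$$

Average over $t$ and use $K/W=\zeta$. This yields

$$\liminf_{t\to\infty}\frac{\mathsf ED[0,t]}t\ge\varepsilon_0:=\frac{\zeta\delta}{4T}.\tag{C.9}$$

Now use the reference policy of Lemma C.3(ii) in the true model, with the same signal controls. In each line, the cumulative exit flow equals arrivals plus reflection minus current content. By (C.1) and (C.2), the expected cost of the original policy on $[0,t]$ exceeds that of the reference policy by $\mathsf ED[0,t]-o(t)$. Taking the infimum over policies, (C.9) proves

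$$\eta^*_{\rm false}\ge\eta^*_{\rm true}+\varepsilon_0 .\tag{C.10}$$

**Nondegenerate noise.** Give every queue in the lines an independent noise with standard deviation $\varsigma\in(0,1)$. Write $\eta^*(\varsigma)$ for the optimal cost of either model.

Each queue length is the reflection of its net input, and the reflection map is convex and positively homogeneous. Replace any control by its conditional expectation given the signal noises. The result is feasible and non-anticipating, and Jensen's inequality gives $\eta^*(\varsigma)\ge\eta^*(0)$.

For the reverse bound, define a constant control $u^\circ$. Set every signal control to $3/4$, and let each queue in a line send out one more unit per unit time than it receives. This is feasible because $R\ge4(\ell+1)$.

Given a policy $U$ for the degenerate model, use $(1-\varsigma)U+\varsigma u^\circ$. Each net input is $1-\varsigma$ times the old one, plus $\varsigma$ times a Brownian motion with negative drift whose reflection has mean at most one. Hence

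$$\eta^*(\varsigma)\le\eta^*(0)+\varsigma\Bigl(\sum_ih_i+\mathcal P(u^\circ)\Bigr).$$

An inverse-polynomial $\varsigma$ therefore preserves a gap of $\varepsilon_0/2$ in (C.10). Computing the two optimal costs to within $\varepsilon_0/5$ identifies the true claim, and so decides whether $z\in\mathcal L$. All dimensions and parameters are polynomial in $n$. ∎
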